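\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A sharp dimension threshold for the linear relaxation of
forward-backward control problems with state costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Averaging the coefficients of a controlled forward-backward system against a
relaxed control can lower the optimal value. We characterize the forward
systems, with compact control set and bounded $C^1$ coefficients, for which
this never happens. Here ``never'' refers to all time intervals, all initial
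points, and all costs that depend on the control only through the state and
have a backward equation of dimension $m$. For these systems and costs, the
global maximum principle holds with first-order adjoint processes alone. If the
diffusion is an $n\times d$ matrix that is Lipschitz in $r$ control parameters,
such a system can have a nonconvex set of diffusion matrices if and only if
$m<\min(n,d)$ and $r\geq m(m+2)$. For systems $dx=\sigma(v)\,dW$, the same
threshold decides whether the first-order principle can hold for all these
costs without convexity.
\end{abstract}

\section{Introduction}

Consider the controlled forward-backward stochastic differential equation
(FBSDE)
\[
\left\{
\begin{array}{ll}
dx_t=b(t,x_t,v_t)\,dt+\sigma(t,x_t,v_t)\,dW_t, & x_0\in\R^n,\\[2pt]
dy_t=-f(t,x_t,y_t,z_t,v_t)\,dt+z_t\,dW_t, & y_T=\varphi(x_T)\in\R^m,
\end{array}
\right.
\]
driven by a $d$-dimensional Brownian motion. A strict control $v$ takes its
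values in a compact set $U$, and its cost is
\[
J(v)=\E\Big[g(x_T)+h(y_0)+\int_0^T l(t,x_t,y_t,z_t,v_t)\,dt\Big].
\]

For convex $U$, a local maximum principle goes back to Peng \cite{P93}. When $U$
is arbitrary and $\sigma$ is controlled, the global principle contains a
second-order adjoint process. See Peng \cite{P90} for forward equations, and
Yong \cite{Y}, Wu \cite{Wu}, Hu \cite{Hu} and Hu, Ji and Xue \cite{HJX} for
FBSDEs.

S.~Bahlali \cite{B} proposed a way around the second-order adjoint. He replaces
$v_t$ by a probability measure $q_t$ on $U$, and each of $b,\sigma,f,l$ by its
average against $q_t$. A convex perturbation shows that an optimal relaxed
control minimizes the first-order Hamiltonian. Whenever the strict and relaxed
problems have the same value, an optimal strict control does so too.

Equality of the values and the resulting principle are asserted in
\cite[Lemma 16 and Theorem 19]{B}, but both fail in general. Take
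$U=\{-1,1\}$, $dx=v\,dW$ and $J(v)=\E\sqrt{1+x_T^2}$. Every strict control is
optimal, and the control $v\equiv1$ \emph{maximizes} the Hamiltonian. The
relaxed control $\frac12(\delta_{-1}+\delta_1)$ removes the noise and does
strictly better. The faulty step is \cite[Lemma 14]{B}, which infers almost
everywhere convergence from weak convergence. The defect of averaging $\sigma$
was pointed out by K.~Bahlali, M.~Mezerdi and B.~Mezerdi \cite{BMM}. The usual
remedy is to change the model by adding noise \cite{ENJ,MM,K}. For forward
systems, first-order principles are known when $\sigma$ is uncontrolled or when
the set of pairs $(b,\sigma)$ is convex; see \cite{BB}.

We keep the model of \cite{B} and ask a different question. \emph{For which
forward systems does it give the right value whatever the cost, and how does
the answer depend on the backward equation?} If $f$ and $l$ may depend freely on
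the control, only uncontrolled diffusions qualify (Remark~\ref{null}). We
therefore consider \emph{state costs}, for which $f$ and $l$ depend on
$(t,x,y,z)$ only. A forward system is called \emph{$m$-exact} if the two values
agree for all state costs with $y\in\R^m$, on all time intervals and from all
initial points.

The answer depends on $m$. Our first result (Theorems \ref{comparison} and
\ref{exact}) says that an enlargement of the set of pairs $(b,\sigma)$ preserves
all these values if and only if, at each $(t,x)$, it preserves the minimum of
every function
\[
\xi\cdot b+\tfrac12\tr(A\sigma\sigma^\top)+\tr(B^\top\sigma),
\qquad \rank B\leq m .
\]
Applied to the convex hull, this characterizes $m$-exactness. The generator may
be nonlinear in $z$, and the diffusion may be degenerate.

Our second result (Theorem~\ref{threshold}) says when this condition forces
convexity. Suppose $U\subset\R^r$ and $\sigma$ is Lipschitz in the control. An
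$m$-exact system with a nonconvex set $\sigma(t,x,U)$ exists if and only if
\begin{equation}\label{star}
m<\min(n,d)\qquad\text{and}\qquad m(m+2)\leq r .
\end{equation}

Finally, the principle stated in \cite{B} is true for $m$-exact systems and
state costs with $y\in\R^m$ (Theorem~\ref{principle}). This needs only $C^1$
data, whereas the second-order principles need $C^2$ data. For systems
$dx=\sigma(v)\,dW$, condition \eqref{star} is also the exact threshold for the
principle itself (Theorem~\ref{converse}). For example, let $dx=v\,dW$, with $v$
in the three-dimensional sphere of radius $\frac12$ about the identity in
$\R^{2\times2}$. The first-order principle holds for every state cost with
scalar $y$, and fails for some state cost with $y\in\R^2$. No nonconvex system
$dx=\sigma(v)\,dW$ that is Lipschitz in fewer than three parameters has the
first of these properties.

Several tools are borrowed. For $m=0$, the sufficiency of our criterion is the
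classical convexification of $(b,\sigma\sigma^\top)$ \cite{ENJ}. Treating $z$ as
a control and penalizing the terminal mismatch goes back to Ma and Yong
\cite{MY}. The closest work on FBSDEs is that of Buckdahn, Labed, Rainer and
Tamer \cite{BLRT}. They assume convexity of the joint characteristics of $(x,y)$
to obtain optimal controls when $m=1$. Perturbing a linear map at a point of
maximal rank, as in Lemma~\ref{dimension}, is a standard device for spaces of
matrices \cite{Fl}. To our knowledge, the rank criterion and the threshold
\eqref{star} are new.

Section 2 sets up the two problems. Section 3 proves the criterion and the
threshold. Section 4 treats the maximum principle for strict controls.

Throughout, $\langle B,s\rangle=\tr(B^\top s)$ and $|\cdot|$ is the associated
norm. Inequalities between symmetric matrices are in the sense of quadratic
forms. We write $\co$ and $\aff$ for the convex and affine hulls, $\Hs^j$ for
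$j$-dimensional Hausdorff measure, and $C$ for constants.

\section{Formulation of the problem}

Fix $T>0$, integers $n,d\geq1$, and a $d$-dimensional Brownian motion $W$ on a
complete probability space.

\subsection{The strict control problem}

\begin{definition}
A \emph{control system} $S=(U,b,\sigma)$ consists of a nonempty compact metric
space $U$ and a bounded continuous map
\[
(b,\sigma):[0,T]\times\R^n\times U\to\R^n\times\R^{n\times d}
\]
with a bounded, jointly continuous derivative in $x$. Its \emph{velocity set}
and its \emph{diffusion set} are
\[
K(t,x)=\{(b,\sigma)(t,x,a):a\in U\},\qquad \Sigma(t,x)=\sigma(t,x,U).
\]
\end{definition}

\begin{definition}
A \emph{cost of order} $m\geq0$ is a family of continuous maps
\begin{gather*}
(f,l):[0,T]\times\R^n\times\R^m\times\R^{m\times d}\times U\to\R^m\times\R,\\
\varphi:\R^n\to\R^m,\qquad h:\R^m\to\R,\qquad g:\R^n\to\R,
\end{gather*}
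with jointly continuous derivatives in $(x,y,z)$. The derivatives of
$f,l,\varphi,h$ are bounded, and $|g_x|\leq C(1+|x|)$. It is a \emph{state cost}
if $f$ and $l$ do not depend on $a\in U$. Order $0$ means that there is no
backward equation.
\end{definition}

A \emph{horizon} is a triple $(t_0,t_1,x_0)$ with $0\leq t_0<t_1\leq T$ and
$x_0\in\R^n$. Given a horizon, we use the augmented filtration of
$(W_t-W_{t_0})_{t\geq t_0}$. The set $\mathcal U$ of strict controls consists of
the progressively measurable $U$-valued processes on $[t_0,t_1]$. For
$v\in\mathcal U$, the system
\begin{equation}\label{fbsde}
\left\{
\begin{array}{ll}
dx^v_t=b(t,x^v_t,v_t)\,dt+\sigma(t,x^v_t,v_t)\,dW_t, & x^v_{t_0}=x_0,\\[2pt]
dy^v_t=-f(t,x^v_t,y^v_t,z^v_t,v_t)\,dt+z^v_t\,dW_t, & y^v_{t_1}=\varphi(x^v_{t_1}),
\end{array}
\right.
\end{equation}
has a unique square-integrable solution, and $y^v_{t_0}$ is deterministic. Put
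\[
J(v)=\E\Big[g(x^v_{t_1})+h(y^v_{t_0})
+\int_{t_0}^{t_1}l(t,x^v_t,y^v_t,z^v_t,v_t)\,dt\Big],
\qquad V=\inf_{v\in\mathcal U}J(v).
\]

\subsection{The relaxed model}

Let $\mathbb P(U)$ be the compact metrizable space of probability measures on
$U$. For $\psi=b,\sigma,f,l$, write
$\bar\psi(\cdot,q)=\int_U\psi(\cdot,a)\,q(da)$.

\begin{definition}
The \emph{relaxed problem} is the strict problem for the control system
$\bar S=(\mathbb P(U),\bar b,\bar\sigma)$ and the cost
$(\bar f,\varphi,g,h,\bar l)$. Its set of controls, cost functional and value
are denoted by $\mathcal R$, $\mathcal J$ and $\mathcal V$.
\end{definition}

This is the model of \cite{B}. The velocity set of $\bar S$ is $\co K(t,x)$.
Since $\mathcal J(\delta_v)=J(v)$, we always have $\mathcal V\leq V$.

\begin{definition}
The system $S$ is \emph{$m$-exact} if $\mathcal V=V$ for every horizon and every
state cost of order $m$.
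\end{definition}

\begin{remark}\label{null}
Some restriction on the dependence of the cost on the control is unavoidable.
Take $m=0$, $h=0$, $g(x)=\sqrt{1+|x|^2}$ and
$l=-b\cdot g_x-\frac12\tr(g_{xx}\sigma\sigma^\top)$. By It\^o's formula,
$J\equiv g(x_0)$, while
\[
\mathcal J(q)=g(x_0)-\frac12\,\E\int_{t_0}^{t_1}\!\!\int_U
\tr\big(g_{xx}(\sigma-\bar\sigma)(\sigma-\bar\sigma)^\top\big)\,q_t(da)\,dt .
\]
As $g_{xx}$ is positive definite, $\mathcal V<V$ whenever
$\sigma(t_0,x_0,\cdot)$ is not constant.
\end{remark}

\section{Exactness conditions for relaxed controls}

In this section we compare the values of two control systems, and then study
the geometric condition that results.

\subsection{Preliminary results}

Let $K$ be a nonempty compact subset of $\R^n\times\R^{n\times d}$, and let
$\Sigma$ be its projection on $\R^{n\times d}$.

\begin{definition}
A \emph{test function of order $m$} is a function
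\begin{equation}\label{test}
Q(\beta,s)=\xi\cdot\beta+\tfrac12\tr(Ass^\top)+\langle B,s\rangle,
\end{equation}
where $\xi\in\R^n$, $A\in\R^{n\times n}$ is symmetric, and $B\in\R^{n\times d}$
has rank at most $m$. We set
\[
K^{[m]}=\{(\beta,s):Q(\beta,s)\geq\min_KQ
\text{ for all test functions $Q$ of order }m\}.
\]
The set $K_+^{[m]}$ is defined in the same way, using only the test functions
with $A\geq0$. Finally,
\[
K^\sharp=\big\{(\beta,s):\beta\in\co\{\beta':(\beta',s)\in K\}\big\}.
\]
\end{definition}

Thus $K^\sharp$ is obtained by convexifying the drift at each fixed diffusion
matrix. It is compact by Carath\'eodory's theorem, its projection is $\Sigma$,
and
\[
K\subset K^\sharp\subset K^{[m]}\subset K_+^{[m]},\qquad K^\sharp\subset\co K .
\]
When there is no drift we identify $\Sigma$ with $\{0\}\times\Sigma$, so that
$\Sigma^\sharp=\Sigma$.

\begin{lemma}\label{moments}
We have $(\beta,s)\in K^{[m]}$ if and only if, for every $z\in\R^{m\times d}$,
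there is a probability measure $\nu(d\beta',ds')$ on $K$ such that
\begin{equation}\label{mom}
\int\beta'\,d\nu=\beta,\qquad \int s'z^\top d\nu=sz^\top,\qquad
\int s's'^\top d\nu=ss^\top .
\end{equation}
The same holds for $K_+^{[m]}$, with $\leq$ in place of the last equality.
\end{lemma}

\begin{proof}
Put $F_z(\beta,s)=(\beta,sz^\top,ss^\top)$. The linear functionals of $F_z$ are
the functions \eqref{test} with $B=\pi^\top z$ for some $\pi\in\R^{m\times n}$.
As $\pi$ and $z$ vary, $\pi^\top z$ runs through all matrices of rank at most
$m$. The first claim is therefore the separation theorem for the compact convex
sets $\co F_z(K)$. For the second, apply that theorem to the closed convex sets
$\co F_z(K)+\{(0,0,M):M\geq0\}$. The linear functionals bounded below on them
are those with $A\geq0$.
\end{proof}

The next lemma is classical.

\begin{lemma}\label{forward}
For $i=1,2$, consider the equation
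$dX^i_t=\mu_i(t,X^i_t,a_t)\,dt+\gamma_i(t,X^i_t,a_t)\,dW_t$ on $[t_0,t_1]$. The
two equations have the same deterministic initial point, and the controls are
progressively measurable with values in a compact metric space $\mathbb A_i$.
Assume that $\mu_i,\gamma_i$ are continuous and uniformly Lipschitz in $X$, and
that for all $(t,X)$,
\[
\{(\mu_2,\gamma_2\gamma_2^\top)(t,X,a):a\in\mathbb A_2\}\subset
\co\{(\mu_1,\gamma_1\gamma_1^\top)(t,X,a):a\in\mathbb A_1\}.
\]
Then $\inf\E\,G(X^1_{t_1})\leq\inf\E\,G(X^2_{t_1})$ for every continuous $G$ of
at most quadratic growth.
\end{lemma}

\begin{proof}
First let $G$ be bounded and Lipschitz. The value function $w_i$ is a bounded
continuous viscosity solution of
\[
-\partial_tw-\min_{a\in\mathbb A_i}
\big\{\mu_i\cdot Dw+\tfrac12\tr(\gamma_i\gamma_i^\top D^2w)\big\}=0,
\qquad w(t_1,\cdot)=G,
\]
and comparison holds between bounded continuous sub- and supersolutions. See
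\cite{FS}, or \cite{BL} for controls on a fixed Brownian filtration. By
hypothesis, the minimum for $i=1$ does not exceed the minimum for $i=2$. So
$w_1$ is a subsolution of the equation for $w_2$, and $w_1\leq w_2$.

For general $G$, choose bounded Lipschitz functions $G_j$ with
$|G-G_j|\leq(1+|X|^3)/j$. Since $\E|X^i_{t_1}|^3$ is bounded uniformly over the
controls, we may let $j\to\infty$.
\end{proof}

\begin{lemma}\label{transfer}
For $i=1,2$, let $(U_i,b_i,\sigma_i)$ be a control system and
$(f_i,\varphi,g,h,l_i)$ a cost of order $m$. Put
\[
\Gamma_i(t,x,y,z)=\{(b_i,\ \sigma_iz^\top,\ \sigma_i\sigma_i^\top,\ f_i,\ l_i)
(t,x,y,z,a):a\in U_i\}.
\]
If $\Gamma_2\subset\co\Gamma_1$ at every $(t,x,y,z)$, then the values satisfy
$V_1\leq V_2$ on every horizon.
\end{lemma}

\begin{proof}
Fix a control $u$ of the second problem. Let $(x^u,y^u,z^u)$ be its trajectory,
and put $\eta=y^u_{t_0}$. Given a control $v$ of problem $i$ and a
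square-integrable progressive process $\zeta$ with values in $\R^{m\times d}$,
solve the forward equation
\[
dY_t=-f_i(t,x^v_t,Y_t,\zeta_t,v_t)\,dt+\zeta_t\,dW_t,\qquad Y_{t_0}=\eta .
\]
Define
\begin{align*}
I_i(v,\zeta)&=h(\eta)+\E\Big[g(x^v_{t_1})
+\int_{t_0}^{t_1}l_i(t,x^v_t,Y_t,\zeta_t,v_t)\,dt\Big],\\
\mathcal E_i(v,\zeta)&=\E\,|Y_{t_1}-\varphi(x^v_{t_1})|^2 .
\end{align*}

The pairs $(Y,\zeta)$ and $(y^v,z^v)$ solve the same backward equation, with
terminal values $Y_{t_1}$ and $\varphi(x^v_{t_1})$. The standard stability
estimate \cite{EPQ} gives
\[
|\eta-y^v_{t_0}|^2+\E\int_{t_0}^{t_1}\big(|Y_t-y^v_t|^2+|\zeta_t-z^v_t|^2\big)dt
\leq C\,\mathcal E_i(v,\zeta),
\]
with $C$ independent of $v$ and $\zeta$. Since $h$ and $l_1$ are Lipschitz, we
obtain, for all $\lambda>0$,
\begin{equation}\label{pen}
V_1\leq J_1(v)\leq I_1(v,\zeta)+C\sqrt{\mathcal E_1(v,\zeta)}
\leq (I_1+\lambda\mathcal E_1)(v,\zeta)+\frac{C^2}{4\lambda}.
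\end{equation}

Now fix $N$ and regard $(v,\zeta)$ as a control with values in
$\mathbb A_i=U_i\times\{|\zeta|\leq N\}$. Take as state $X=(x^v,Y,c)$, where
$dc=l_i\,dt$ and $c_{t_0}=0$. Its drift is $(b_i,-f_i,l_i)$. The nonzero blocks
of its covariance are $\sigma_i\sigma_i^\top$, $\sigma_i\zeta^\top$,
$\zeta\sigma_i^\top$ and $\zeta\zeta^\top$. The hypothesis of
Lemma~\ref{forward} therefore holds, by taking convex combinations with $\zeta$
fixed. Apply that lemma to
\[
G(x,Y,c)=h(\eta)+g(x)+c+\lambda|Y-\varphi(x)|^2 .
\]
Together with \eqref{pen}, it yields
\[
V_1\leq(I_2+\lambda\mathcal E_2)(u,\zeta^N)+\frac{C^2}{4\lambda},
\qquad \zeta^N=z^u\mathbf 1_{\{|z^u|\leq N\}} .
\]
As $N\to\infty$, we have $\zeta^N\to z^u$ in $L^2$, so the corresponding process
$Y^N$ satisfies $\E\sup_t|Y^N_t-y^u_t|^2\to0$. Hence
$I_2(u,\zeta^N)\to J_2(u)$ and $\mathcal E_2(u,\zeta^N)\to0$. Letting then
$\lambda\to\infty$, we get $V_1\leq J_2(u)$.
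\end{proof}

\subsection{Necessary and sufficient conditions of exactness}

\begin{theorem}[Comparison of control systems]\label{comparison}
Let $S_1,S_2$ be control systems with velocity sets $K_1,K_2$, and let $m\geq0$.
The following are equivalent.
\begin{enumerate}
\item[(i)] $V_1\leq V_2$ for every horizon and every state cost of order $m$.
\item[(ii)] $K_2(t,x)\subset K_1(t,x)^{[m]}$ for every $(t,x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (ii). For a state cost, $f$ and $l$ do not depend on the control, so
\eqref{mom} gives $\Gamma_2\subset\co\Gamma_1$. Lemma~\ref{transfer} gives (i).

Assume (i). Fix $t_0<T$, $x_0$, and a test function \eqref{test}. Write
$B=\pi^\top\zeta$ with $\pi\in\R^{m\times n}$ and $\zeta\in\R^{m\times d}$. Take
$t_1=t_0+\varepsilon$ and
\begin{equation}\label{probe}
f=0,\qquad h=0,\qquad \varphi(x)=\pi x,\qquad l=\langle\zeta,z\rangle .
\end{equation}
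Let $g$ be smooth and compactly supported, with $g_x(x_0)=\xi$ and
$g_{xx}(x_0)=A$.

For either system and any control $v$, we have
$\pi x^v_{t_1}=y^v_{t_0}+\int_{t_0}^{t_1}z^v\,dW$. The It\^o isometry and the
boundedness of $b$ give
\begin{align*}
\E\int_{t_0}^{t_1}\langle\zeta,z^v_t\rangle\,dt
&=\E\big[\pi x^v_{t_1}\cdot\zeta(W_{t_1}-W_{t_0})\big]\\
&=\E\int_{t_0}^{t_1}\langle B,\sigma(t,x^v_t,v_t)\rangle\,dt+O(\varepsilon^{3/2}),
\end{align*}
uniformly in $v$. By It\^o's formula,
\[
J(v)=g(x_0)+\E\int_{t_0}^{t_1}F(t,x^v_t,v_t)\,dt+O(\varepsilon^{3/2}),
\]
where $F=g_x\cdot b+\frac12\tr(g_{xx}\sigma\sigma^\top)+\langle B,\sigma\rangle$.
The function $F$ is bounded and continuous, and
$F(t_0,x_0,a)=Q((b,\sigma)(t_0,x_0,a))$. Moreover the control set is compact and
$\E\sup_t|x^v_t-x_0|^2\leq C\varepsilon$. It follows that
\[
V_i=g(x_0)+\varepsilon\min_{K_i(t_0,x_0)}Q+o(\varepsilon),\qquad i=1,2 .
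\]
Thus $\min_{K_1(t_0,x_0)}Q\leq\min_{K_2(t_0,x_0)}Q$. By continuity this also
holds for $t_0=T$. Since $Q$ is arbitrary, (ii) follows.
\end{proof}

Taking $S_1=S$ and $S_2=\bar S$, we obtain the criterion for the model of
\cite{B}.

\begin{theorem}[Exactness of the relaxed model]\label{exact}
A control system is $m$-exact if and only if
\begin{equation}\label{crit}
\co K(t,x)\subset K(t,x)^{[m]}\qquad\text{for every }(t,x).
\end{equation}
\end{theorem}

\subsection{The dimension threshold}

Condition \eqref{crit} holds for all $m$ when $K^\sharp$ is convex, because then
$\co K=K^\sharp$. We now determine when it can hold otherwise.

\begin{lemma}\label{descent}
Let $(\beta,s)\in K_+^{[m]}\setminus K^\sharp$ and $\pi\in\R^{m\times n}$. Then
there is $s'\in\Sigma\setminus\{s\}$ with $\pi s'=\pi s$. There is also a matrix
$D\neq0$ such that $s+D\in\co\Sigma$ and
\begin{equation}\label{D}
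\pi D=0,\qquad Ds^\top\pi^\top=0,\qquad (s+D)(s+D)^\top\leq ss^\top .
\end{equation}
\end{lemma}

\begin{proof}
Take the measure $\nu$ of Lemma~\ref{moments} for $z=\pi s$, and set
\[
D=\int(s'-s)\,d\nu,\qquad M=\int(s'-s)(s'-s)^\top d\nu .
\]
Then $s+D\in\co\Sigma$ and $Ds^\top\pi^\top=0$. Jensen's inequality and
$\int s's'^\top d\nu\leq ss^\top$ give
\begin{equation}\label{M}
DD^\top\leq M\leq-(Ds^\top+sD^\top).
\end{equation}
This contains the last relation in \eqref{D}. It also gives
$\pi M\pi^\top\leq0$. Hence $\pi s'=\pi s$ for $\nu$-almost every $s'$, and
$\pi D=0$.

If $M$ were zero, $\nu$ would be carried by $\{s'=s\}$, and $(\beta,s)$ would
belong to $K^\sharp$. So $M\neq0$. This provides the matrix $s'$, and
\eqref{M} shows that $D\neq0$.
\end{proof}

\begin{lemma}\label{rigid}
If $m\geq\min(n,d)$, or if $m\geq1$ and $\Hs^m(\Sigma)=0$, then
$K_+^{[m]}=K^{[m]}=K^\sharp$.
\end{lemma}

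\begin{proof}
Suppose that $(\beta,s)\in K_+^{[m]}\setminus K^\sharp$.

In the first case $\rank s\leq m$, so we can choose $\pi$ injective on the range
of $s$. Then $s^\top\pi^\top$ and $s^\top$ have the same range. Now \eqref{D}
gives $Ds^\top=0$, and then $DD^\top\leq0$, which contradicts $D\neq0$.

In the second case, let $\mathcal Z\subset\R^n$ be the set of nonzero columns of
the matrices $s'-s$, $s'\in\Sigma$. Then $\Hs^m(\mathcal Z)=0$. If $\pi c=0$ and
$c_j\neq0$, the $j$-th column of $\pi$ is a smooth function of $c$ and of the
other columns. So the matrices $\pi$ whose kernel meets $\mathcal Z$ are covered
by Lipschitz images of the countably many sets
\[
\{c\in\mathcal Z:|c_j|\geq1/N\}\times[-N,N]^{m(n-1)} .
\]
These sets are $\Hs^{mn}$-null. Hence some $\pi\in\R^{m\times n}$ satisfies
$\pi s'\neq\pi s$ for all $s'\in\Sigma\setminus\{s\}$. This contradicts
Lemma~\ref{descent}.
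\end{proof}

If the whole convex hull is to be reached, $\Sigma$ must be much larger. This is
the main estimate of the paper.

\begin{lemma}\label{dimension}
If $\co K\subset K_+^{[m]}$ and $K^\sharp$ is not convex, then
\[
m<\min(n,d)\qquad\text{and}\qquad\Hs^{m(m+2)}(\Sigma)>0 .
\]
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{rigid}. The second is trivial for $m=0$,
so let $m\geq1$. We shall find a polynomial map that has the same image on
$\Sigma$ as on $\co\Sigma$, and that has rank at least $m(m+2)$ at a relative
interior point of $\co\Sigma$.

\medskip
\emph{Step 1: a generic point.} Let $L$ be the linear space parallel to
$\aff\Sigma$. The set $\co K\setminus K^\sharp$ is nonempty and relatively open
in $\co K$, so it contains a nonempty open subset of $\aff K$. The projection
$O$ of this subset is open in $\aff\Sigma$ and contained in $\co\Sigma$.

For $(\pi,s)\in\R^{m\times n}\times\aff\Sigma$, define a linear map on $L$ by
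\[
\Lambda_{\pi,s}(D)=(\pi D,\ Ds^\top\pi^\top).
\]
Let $\rho$ be the largest rank of these maps. They depend polynomially on
$(\pi,s)$, so the rank equals $\rho$ on an open dense set. Choose $(\pi_0,s_0)$
in this set with $s_0\in O$.

Lemma~\ref{descent} gives a nonzero $D_0\in\ker\Lambda_{\pi_0,s_0}$ with
$D_0D_0^\top\leq-(D_0s_0^\top+s_0D_0^\top)$. Choose $\alpha\in\R^n$ such that
$w_0=D_0^\top\alpha\neq0$. Then
\begin{equation}\label{neg}
\alpha\cdot s_0w_0\leq-\tfrac12|w_0|^2<0 .
\end{equation}

\medskip
\emph{Step 2: $\rho\geq m(m+2)$.} Let $\hat\pi\in\R^{(m+1)\times n}$ be the
matrix $\pi_0$ with the extra last row $\alpha^\top$. We claim that the linear
map
\[
\Phi:L\to\R^{(m+1)\times(m+1)},\qquad \Phi(D)=\hat\pi Ds_0^\top\hat\pi^\top,
\]
is onto.

For $\theta\in\R^m$, put $\pi_\theta=\pi_0-\theta\alpha^\top$ and
$e_\theta=(\theta,1)\in\R^{m+1}$. For $s\in\aff\Sigma$, let $D(\theta,s)$ be the
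orthogonal projection of $D_0$ on $\ker\Lambda_{\pi_\theta,s}$, and put
\[
w(\theta,s)=D(\theta,s)^\top\alpha,\qquad c(\theta,s)=\alpha\cdot s\,w(\theta,s).
\]
The rank of $\Lambda_{\pi_\theta,s}$ is constant near $(\theta,s)=(0,s_0)$, so
these functions are continuous there. By \eqref{neg}, there is a product
neighbourhood of $(0,s_0)$ on which $c\neq0$ and $|w-w_0|<\frac12|w_0|$. We work
in this neighbourhood. Any two values of $w$ then have a positive inner product.

The relation $\pi_\theta D(\theta,s)=0$ gives the first identity below.
Multiplying $D(\theta,s)s^\top\pi_\theta^\top=0$ on the left by $\alpha^\top$
gives $\pi_\theta s\,w(\theta,s)=0$, and hence the second:
\begin{equation}\label{ids}
\hat\pi D(\theta,s)=e_\theta\,w(\theta,s)^\top,\qquad
\hat\pi s\,w(\theta,s)=c(\theta,s)\,e_\theta .
\end{equation}
Therefore $\Phi(D(\theta,s))=e_\theta\big(\hat\pi s_0w(\theta,s)\big)^\top$.
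Taking $s=s_0$ shows that $e_\theta e_\theta^\top\in\Phi(L)$.

Next take a second small vector $\theta'$, and $s=s_0+\tau D(\theta',s_0)$ with
$\tau>0$ small. By \eqref{ids},
\[
\hat\pi s_0w(\theta,s)=c(\theta,s)\,e_\theta
-\tau\big(w(\theta',s_0)\cdot w(\theta,s)\big)\,e_{\theta'} .
\]
The coefficient of $e_{\theta'}$ is not zero, so
$e_\theta e_{\theta'}^\top\in\Phi(L)$. The vectors $e_\theta$ with $\theta$ small
span $\R^{m+1}$, and the claim follows.

The first $m$ rows of $\Phi(D)$ are linear functions of $\pi_0D$. Its first $m$
columns are linear functions of $Ds_0^\top\pi_0^\top$. So
$\Lambda_{\pi_0,s_0}(D)$ determines all entries of $\Phi(D)$ but one, and
$\rho\geq(m+1)^2-1=m(m+2)$.

\medskip
\emph{Step 3: the polynomial map.} Put $\Psi(s)=(\pi_0s,\ ss^\top\pi_0^\top)$.
We claim that $\Psi(\co\Sigma)=\Psi(\Sigma)$.

Given $s_1\in\co\Sigma$, let $z=\pi_0s_1$ and
\[
F=\{s\in\co\Sigma:\pi_0s=z,\ sz^\top=s_1z^\top\}.
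\]
This set is compact and convex, it contains $s_1$, and $\Psi$ is constant on it.
Let $s$ be its unique element of least norm, and choose $\beta$ with
$(\beta,s)\in\co K$. If $s\notin\Sigma$, then $(\beta,s)\notin K^\sharp$.
Lemma~\ref{descent} with $\pi=\pi_0$ then gives $D\neq0$ with $s+D\in F$ and
$|s+D|\leq|s|$, which is impossible. So $s\in\Sigma$, as claimed.

\medskip
\emph{Step 4: conclusion.} The differential of $\Psi$ at $s_0$, along $L$, is
\[
D\mapsto\big(\pi_0D,\ Ds_0^\top\pi_0^\top+s_0(\pi_0D)^\top\big).
\]
It has the same kernel as $\Lambda_{\pi_0,s_0}$, so its rank is $\rho$. Hence
there is a linear map $R$ with values in $\R^{m(m+2)}$ such that $R\Psi|_O$ is a
submersion at $s_0$. By Step 3, $R\Psi(\Sigma)$ contains $R\Psi(O)$, which has
nonempty interior. Since $R\Psi$ is Lipschitz on $\Sigma$, we conclude that
$\Hs^{m(m+2)}(\Sigma)>0$.
\end{proof}

Examples come from the following bang-bang property.

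\begin{lemma}\label{boundary}
Let $\Delta\subset\R^{n\times d}$ be nonempty and compact, and let
$\Sigma=\partial\Delta\cup\{s\in\Delta:\rank s\leq m\}$. Then
$\Delta\subset\Sigma^{[m]}$.
\end{lemma}

\begin{proof}
We must show that every test function $Q$ of order $m$ attains its minimum over
$\Delta$ on $\Sigma$. Suppose that a minimizer $s$ is interior to $\Delta$ and
has rank greater than $m$. Then $\dim\ker B\geq d-m>\dim\ker s$, so there is a
unit vector $e$ with $Be=0$ and $se\neq0$. For $s_\tau=s+(\tau-1)see^\top$, we
compute
\[
Q(s_\tau)=Q(s)+\tfrac12(\tau^2-1)\,(se)\cdot A(se).
\]
This has a local minimum at $\tau=1$, so $(se)\cdot A(se)=0$. Thus $Q$ is
constant on the line $(s_\tau)$, and this line meets $\partial\Delta$.
\end{proof}

In particular, consider the sphere
\begin{equation}\label{sphere}
\Sigma_m=\{s\in\R^{(m+1)\times(m+1)}:|s-I|=\tfrac12\},
\end{equation}
which has dimension $m(m+2)$. Its convex hull is a ball of invertible matrices.
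Hence $\co\Sigma_m\subset\Sigma_m^{[m]}$.

\begin{theorem}[Dimension threshold for exactness]\label{threshold}
Let $m\geq0$.
\begin{enumerate}
\item[(a)] Let $S$ be a control system. Assume that $m\geq\min(n,d)$, or that
$\Hs^{m(m+2)}(\Sigma(t,x))=0$ for all $(t,x)$. Then $S$ is $m$-exact if and only
if every $K(t,x)^\sharp$ is convex. In that case every $\Sigma(t,x)$ is convex.
\item[(b)] Let $r\geq1$. Consider the control systems with $U\subset\R^r$ and
$\sigma$ Lipschitz in the control. One of them is $m$-exact and has a nonconvex
diffusion set if and only if $m<\min(n,d)$ and $m(m+2)\leq r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem~\ref{exact} and Lemma~\ref{dimension}. If
$r<m(m+2)$, a Lipschitz image of a subset of $\R^r$ is $\Hs^{m(m+2)}$-null. So
(a) gives the necessity in (b).

Conversely, assume \eqref{star}. Place the matrices of $\Sigma_m$ in the upper
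left corner of $\R^{n\times d}$ and fill the other entries with zeros. The
resulting set $\Sigma$ is a sphere of dimension $m(m+2)\leq r$. It is therefore
nonconvex, and equal to $\sigma(U)$ for some compact $U\subset\R^r$ and some
Lipschitz map $\sigma$. A test function of order $m$ restricts to a test
function of order $m$ on the corner, so $\co\Sigma\subset\Sigma^{[m]}$. By
Theorem~\ref{exact}, the system $dx=\sigma(v)\,dW$ is $m$-exact.
\end{proof}

\begin{remark}\label{examples}
(i) The system $dx=v\,dW$ with $U=\Sigma_m$ is $m$-exact and not $(m+1)$-exact.
So each additional backward component can detect a gap that fewer components
cannot.

(ii) If $Q$ is a test function of order $m$ and $\gamma$ is a matrix, then
$s\mapsto Q(\beta,\gamma s)$ is a test function of order $m$, up to a constant.
Hence every control system $dx=b(t,x)\,dt+\gamma(t,x)\,v\,dW$ with $U=\Sigma_m$
is $m$-exact.

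(iii) If $U$ is finite and $m\geq1$, Theorem~\ref{comparison} and
Lemma~\ref{rigid} show that no new diffusion matrix can be added to the system
without changing the value of some state cost of order $m$.

(iv) The exponent $m$ in Lemma~\ref{rigid} is also sharp. The reflections
$I-2ee^\top$ of $\R^{m+1}$, $|e|=1$, form an $m$-dimensional set $\Sigma$ that
does not contain $I$. Given $z$, the Dirac mass at a reflection with $ze=0$
satisfies \eqref{mom} for $s=I$. So $I\in\Sigma^{[m]}$.
\end{remark}

\section{Optimality conditions for strict controls}

We now apply Section 3 to the maximum principle. As in \cite{B}, the Hamiltonian
is
\begin{align*}
H(t,x,y,z,a,k,p,P)={}&l(t,x,y,z,a)+p\cdot b(t,x,a)\\
&+\langle P,\sigma(t,x,a)\rangle+k\cdot f(t,x,y,z,a).
\end{align*}
For $u\in\mathcal U$, write $H[t,a]=H(t,x^u_t,y^u_t,z^u_t,a,k_t,p_t,P_t)$, and
similarly for the derivatives. Here $(k,p,P)$ is the unique square-integrable
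solution of
\begin{equation}\label{adjoint}
\left\{
\begin{array}{l}
dk_t=H_y[t,u_t]\,dt+H_z[t,u_t]\,dW_t,\\[2pt]
k_{t_0}=h_y(y^u_{t_0}),\\[2pt]
dp_t=-H_x[t,u_t]\,dt+P_t\,dW_t,\\[2pt]
p_{t_1}=g_x(x^u_{t_1})+\varphi_x(x^u_{t_1})^\top k_{t_1}.
\end{array}
\right.
\end{equation}
The first-order principle is the condition
\begin{equation}\label{MP}
H[t,u_t]=\min_{a\in U}H[t,a]\qquad\text{for a.e.\ $t$, almost surely.}
\end{equation}

We use the following known result on relaxed controls.

\begin{lemma}\label{relaxedMP}
If $\delta_u$ minimizes $\mathcal J$ over $\mathcal R$, then $u$ satisfies
\eqref{MP}.
\end{lemma}

\begin{proof}
This is \cite[Theorem 11]{B} for the control $\delta_u$. That theorem uses only
the convex perturbation method of \cite{P93}, and does not depend on
\cite[Lemma 14]{B}. We recall the computation. For $v\in\mathcal U$, the
trajectory of $q^\theta=(1-\theta)\delta_u+\theta\delta_v$ has a mean-square
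derivative $(\tilde x,\tilde y,\tilde z)$ at $\theta=0$. It\^o's formula for
$p\cdot\tilde x-k\cdot\tilde y$ gives
\[
0\leq\frac{d}{d\theta}\Big|_{\theta=0+}\mathcal J(q^\theta)
=\E\int_{t_0}^{t_1}\big(H[t,v_t]-H[t,u_t]\big)\,dt .
\]
The derivative $g_x$ is bounded in \cite{B}. Linear growth suffices, because
$X\mapsto\E\,g(X)$ is still continuously differentiable on $L^2$. Now take
$v_t=a$ where $H[t,a]<H[t,u_t]$, and $v_t=u_t$ elsewhere. Letting $a$ run
through a countable dense subset of $U$ gives \eqref{MP}.
\end{proof}

\subsection{Necessary optimality conditions for strict controls}

\begin{theorem}[First-order principle for strict controls]\label{principle}
Let $S$ be a control system that satisfies \eqref{crit}. Then, for every horizon
and every state cost of order $m$, each optimal strict control satisfies
\eqref{MP}.
\end{theorem}

\begin{proof}
Let $u$ be optimal. By Theorem~\ref{exact},
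$\mathcal J(\delta_u)=J(u)=V=\mathcal V$. So Lemma~\ref{relaxedMP} applies.
\end{proof}

The theorem covers the nonlinear systems of Remark~\ref{examples}(ii). The same
proof works for an individual cost that depends on the control, provided the
strict and relaxed data satisfy the inclusion of Lemma~\ref{transfer}.

\subsection{The dimension threshold for the first-order principle}

For the converse we restrict ourselves to systems
\begin{equation}\label{simple}
dx_t=\sigma(v_t)\,dW_t,\qquad x_0=0,\qquad 0\leq t\leq T,
\end{equation}
and write $\Sigma=\sigma(U)$. Such a system has \emph{property $(\mathrm P_m)$}
if, for every state cost of order $m$, each optimal strict control satisfies
\eqref{MP}.

\begin{theorem}[Dimension threshold for the principle]\label{converse}
Let $m\geq0$.
\begin{enumerate}
\item[(a)] Assume that $m\geq\min(n,d)$ or that $\Hs^{m(m+2)}(\Sigma)=0$. Then
the system \eqref{simple} has property $(\mathrm P_m)$ if and only if $\Sigma$ is
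convex.
\item[(b)] Let $r\geq1$. Consider the systems \eqref{simple} with
$U\subset\R^r$ and $\sigma$ Lipschitz. One of them has property $(\mathrm P_m)$
and a nonconvex set $\Sigma$ if and only if $m<\min(n,d)$ and $m(m+2)\leq r$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that $(\mathrm P_m)$ implies $\co\Sigma\subset\Sigma_+^{[m]}$. Let
\[
Q(s)=\tfrac12\tr(Ass^\top)+\langle B,s\rangle,\qquad A\geq0,\quad B=\pi^\top\zeta,
\]
with $\pi\in\R^{m\times n}$ and $\zeta\in\R^{m\times d}$. Take the cost
\eqref{probe} with $g(x)=\frac12x\cdot Ax$. Then $y^v=\pi x^v$ and
$z^v=\pi\sigma(v)$, so
\[
J(v)=\E\int_0^TQ(\sigma(v_t))\,dt .
\]
Let $s_0=\sigma(a_0)$ minimize $Q$ over $\Sigma$. The constant control $a_0$ is
optimal, and the solution of \eqref{adjoint} is
\[
k_t=\zeta W_t,\qquad p_t=(As_0+B)W_t,\qquad P_t=As_0+B=\nabla Q(s_0).
\]
By \eqref{MP}, $\langle\nabla Q(s_0),s-s_0\rangle\geq0$ for all $s\in\Sigma$,
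and hence for all $s\in\co\Sigma$. Since $A\geq0$, the function $Q$ is convex.
So $Q\geq Q(s_0)=\min_\Sigma Q$ on $\co\Sigma$, which proves the inclusion.

Lemma~\ref{dimension} needs only this one-sided inclusion. It shows that a
nonconvex $\Sigma$ with property $(\mathrm P_m)$ must satisfy $m<\min(n,d)$ and
$\Hs^{m(m+2)}(\Sigma)>0$. This gives the necessity in (a) and in (b).

The sufficiency follows from Theorem~\ref{principle}. For (a), a convex set
$\Sigma$ satisfies \eqref{crit}. For (b), use the system constructed in the
proof of Theorem~\ref{threshold}.
\end{proof}

\begin{remark}
Under the hypothesis of (a), property $(\mathrm P_m)$ and $m$-exactness are
equivalent for the system \eqref{simple}. In general we have proved
\[
\co\Sigma\subset\Sigma^{[m]}\ \Longrightarrow\ (\mathrm P_m)\ \Longrightarrow\
\co\Sigma\subset\Sigma_+^{[m]},
\]
and we do not claim that either implication can be reversed.
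\end{remark}

\end{document}
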